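# Transporting Effects Across Group Sizes in Group Interaction Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect that a group interaction experiment estimates depends on the size of its groups, and the groups that matter for policy are often larger than any the experimenter can convene. We determine what small groups reveal about large ones when attention is limited. Each outcome is an average of responses to at most $d$ groupmates at a time, who are selected by arbitrary unknown rules that are unaffected by the departure of ignored members. We prove that, in every finite population, the mean outcome at typical group size $\lambda$ is a gamma-kernel average of a single bounded function. The bandwidth is $\lambda^{-r}$, where $r\le d$ is the number of newcomers that may be jointly needed to redirect attention. This gives closed-form bounds on effects at untested sizes. With $N$ participants in groups of at most $M$, the effect at size $L>M$ can be estimated consistently if and only if $(M/L)^r\min\{M,\log(N/L)\}\to\infty$. When the budget is the binding constraint, the minimax error over all designs and estimators is a power of $L/N$ with exponent $\pi^{-1}\arcsin\{(M/L)^r\}$. The analysis rests on a new complete monotonicity property of hypergraphs.

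**Keywords:** *Causal Inference, Interference, Group Interaction Experiments, External Validity, Limited Attention, Minimax Design*

## 1 Introduction

Experiments on social interaction are usually run with small groups. Mendelberg et al. (2014) study decision rules in five-person panels, and Iacovone et al. (2022) deliver consulting to groups of two to eight firms. The councils and programs to which such findings are applied can be much larger. Fu, Samii and Wang (2026) show that, with randomly formed groups, standard estimators target a population average marginalized effect (PAME), which averages over each unit's possible groupmates. They note that this estimand changes with group size, and they leave open whether a fixed sample is better spent on many small groups or a few large ones.

Existing work does not say how the estimands at different sizes are related. Randomization-based analyses of peer effects take the experimental sizes as given (Li et al., 2019; Basse et al., 2024). When sizes vary, one typically analyzes each size separately or assumes that effects are invariant to size (Vazquez-Bare, 2023). Work on choosing clusters concerns a network that exists before the experiment (Viviano et al., 2023), whereas here the network forms inside each group. Some restriction is unavoidable, since under arbitrary interference the outcomes of large groups can be changed without changing anything observed in small ones.

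We study the counterpart of the bounded-degree assumption from network experiments. A unit responds to a circle of at most $d$ groupmates, and the circle stays the same when someone outside it leaves. Circles are unobserved, and the rules that select them may differ arbitrarily across units and treatments. Averages of such responses are also allowed, so every groupmate may matter.

To our knowledge, this paper gives the first nonparametric theory of how the PAME varies with group size. We first show that the entire relationship between size and mean outcome is described by one function of one variable, with group size acting as a bandwidth. For large groups, and in the leading cases, the model imposes nothing further on this relationship. We then find which sizes an experiment can reach and at what rate. The rate does not depend on how many groupmates a unit attends to. It depends on the number $r$ of newcomers who may have to arrive together to break up a circle. If $r=1$, using groups of half the target size turns the usual square-root rate into a sixth-root rate. No budget makes it possible to estimate the effect consistently at sizes of order $M^{1+1/r}$ from groups of size at most $M$.

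Several ingredients have precedents. Our selection rules are the attention filters of Masatlioglu et al. (2012), known in learning theory as stable compression functions (Bousquet et al., 2020). The case $r=1$ corresponds to the non-associativity condition of Campi and Garatti (2023). In that case our representation is close to known gamma and beta laws for stopping sets and random optimization problems (Zuyev, 1999; Gärtner and Welzl, 2001; Campi and Garatti, 2008). Those arguments need the survival of a circle to be decided one newcomer at a time. For general filters we use Lemma 1 below, which we have not found in the literature.

An arcsine exponent was obtained by Brown and Grabovsky (2024) for deterministic extrapolation of completely monotone functions from an interval. For $r=1$, our two limits on extrapolation parallel the square-root threshold for approximate inclusion–exclusion (Linial and Nisan, 1990) and the logarithmic horizon for unseen species (Orlitsky et al., 2016). We also use the modulus-of-continuity method of Donoho (1994) and the idea of analytic de-Poissonization (Jacquet and Szpankowski, 1998).

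Section 2 describes the designs and potential outcomes. Section 3 defines the estimands and an estimator. Section 4 states the results and outlines the argument, and Section 5 concludes. Complete proofs are in the Appendix.

## 2 Inferential settings

### 2.1 Experimental designs

Let $\mathcal U$ be a population of $n$ units. An experiment convenes disjoint groups $\mathcal A_1,\mathcal A_2,\ldots$, gives group $g$ a treatment $Z_g\in\{0,1\}$, and records the outcome of every member. It may use at most $N$ units in total and at most $M$ in any group.

Designs are otherwise unrestricted. The size, membership and treatment of a group may be randomized and may depend on earlier outcomes. Our lower bounds cover all such designs, while our upper bounds use only random group formation. Asymptotic statements use the sparse-sampling regime $N^2/n\to0$ of Fu et al. (2026).

### 2.2 Potential outcomes

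Unit $i$ has a fixed potential outcome $Y_i(z,\mathcal A)\in[0,1]$ for each treatment $z$ and each group $\mathcal A\ni i$.

An *attention filter* maps each set of groupmates $\mathcal B$ to a subset $C(\mathcal B)\subseteq\mathcal B$ in such a way that
$$
C(\mathcal B)\subseteq\mathcal B'\subseteq\mathcal B\quad\Longrightarrow\quad C(\mathcal B')=C(\mathcal B).\tag{1}
$$
A *circle* is a set $\mathcal S$ with $C(\mathcal S)=\mathcal S$. By (1), every value of $C$ is a circle. A set $\mathcal J$ disjoint from $\mathcal S$ *displaces* $\mathcal S$ if $C(\mathcal S\cup\mathcal J)\ne\mathcal S$. Again by (1), supersets of displacing sets also displace.

The filter has *span* $d$ if all circles have at most $d$ members. It has *order* $r$ if all minimal displacing sets have at most $r$ members. A filter of span $d$ automatically has order $d$: if $\mathcal J$ displaces $\mathcal S$, then (1) shows that $C(\mathcal S\cup\mathcal J)\setminus\mathcal S$ does too. Taking $r=d$ below therefore adds no restriction.

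**Assumption 1 (limited attention).** Let $1\le r\le d$. For every $i$ and $z$, the function $\mathcal B\mapsto Y_i(z,\mathcal B\cup\{i\})$ on subsets of $\mathcal U\setminus\{i\}$ is a convex combination of functions $y(C(\mathcal B))$. Each $C$ is an attention filter of span $d$ and order $r$, and each $y$ takes values in $[0,1]$.

Span zero would mean no interference. At the other extreme, Assumption 1 places no restriction on groups with at most $d+1$ members. The assumption thus interpolates between the two outcome cases of Fu et al. (2026).

### 2.3 Illustrations

*Friends and leaders.* Each unit ranks the population and responds in any way to its $d$ favorite groupmates. This has order $1$. A common ranking gives teams that perform as well as their best or worst member, and groups run by a small committee.

*Weighted averages.* Let $Y_i=\sum_{j\in\mathcal A}\gamma_{ij}x_{ij}/\sum_{j\in\mathcal A}\gamma_{ij}$, with arbitrary $\gamma_{ij}>0$ and $x_{ij}\in[0,1]$. If the $E_j$ are independent standard exponentials, then $Y_i$ is the expected value of $x_{ij}$ at the member $j$ minimizing $E_j/\gamma_{ij}$. Hence $d=r=1$. Group means and shares of speaking time are special cases. Repeating such averaging $d$ times, as in DeGroot learning, follows a chain of $d$ picks and has span $d$ and order $1$.

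*Coalitions.* Pairs of units are ranked arbitrarily, and each group follows the best pair it contains. Two newcomers may prevail together although neither would alone, so $d=r=2$. Coalitions of $k$ members give $d=r=k$.

A majority vote of all members does not have bounded span, and our results do not cover it.

## 3 Estimands and estimators

### 3.1 Estimands

Following Fu et al. (2026), define
$$
\mu(z;m)=\frac1n\sum_{i\in\mathcal U}\binom{n-1}{m-1}^{-1}\sum_{\mathcal A\ni i,\ |\mathcal A|=m}Y_i(z,\mathcal A),\qquad \tau(m)=\mu(1;m)-\mu(0;m).
$$
Thus $\tau(m)$ is the PAME at size $m$.

We also use a version with random sizes. Let $\bar\mu(z;\lambda)$ be the mean outcome of a random unit when each other unit joins its group independently with probability $1-e^{-\lambda/(n-1)}$. Put $\bar\tau(\lambda)=\bar\mu(1;\lambda)-\bar\mu(0;\lambda)$. This is the PAME when units are allocated to groups independently and uniformly. For $\lambda\ll n$, a unit has about $\lambda$ groupmates.

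For a target size $L$, the minimax risk is
$$
R=\inf\ \sup\ \mathrm E\,|\hat\tau-\tau(L)|.
$$
The infimum runs over all estimators and all designs of Section 2.1. The supremum runs over all potential outcomes that satisfy Assumption 1.

### 3.2 Estimators

Take weights $w_m$ for the sizes $m\le\min\{M,L\}$, and let $G=\lfloor N/(2L)\rfloor$. Plan $G$ treated and $G$ control groups. Draw their sizes $M_g$ independently with probabilities $|w_m|/\|w\|_1$, and fill the groups at random from $\mathcal U$. With $\bar Y_g$ the mean outcome of group $g$, set
$$
\hat\tau_w=\frac{\|w\|_1}{G}\sum_{g=1}^{2G}(2Z_g-1)\operatorname{sgn}(w_{M_g})\Big(\bar Y_g-\frac12\Big).
$$
If $w=0$, set $\hat\tau_w=0$. The estimator is unbiased for $\sum_m w_m\tau(m)$. When $w$ is a unit mass at one size, it is the difference in means.

Let $\mathcal F$ be the set of curves $f(m)=2\mu(z;m)-1$ allowed by Assumption 1. We choose $w$ to minimize
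$$
b(w)+\frac{\|w\|_1}{\sqrt G},\qquad b(w)=\max_{f\in\mathcal F}\Big|f(L)-\sum_m w_mf(m)\Big|.\tag{2}
$$
This is a linear program that depends only on $n,N,M,L,d$ and $r$.

## 4 Theory

We state three theorems and then discuss them. The first two describe how the estimand can depend on group size, and the third gives the limits of estimation. Throughout, $T$ has the gamma distribution with shape $d/r$ and scale $1$.

**Theorem 1 (Representation).** *Under Assumption 1, for each $z$ there is a measurable function $h_z:(0,\infty)\to[0,1]$, unique almost everywhere, such that*
$$
\bar\mu(z;\lambda)=\mathrm E\big[h_z(T/\lambda^r)\big]\qquad\text{for every }\lambda>0.
$$
*For fixed sizes $2\le m\le n$,*
$$
|\mu(z;m)-\bar\mu(z;m-1)|\le\frac d{\sqrt{m-1}}+\frac{m^2}{2n}.
$$

**Theorem 2 (No further restrictions).** *Suppose that $r$ divides $d$, which includes the cases $r=1$ and $r=d$. Let $q\to\infty$ with $q^2/n\to0$. A function $F$ on $(0,\infty)$ is the pointwise limit of $x\mapsto\mu(z;\lceil xq\rceil)$ along some sequence of populations satisfying Assumption 1 if and only if $F(x)=\mathrm E[h(T/x^r)]$ for a measurable $h$ with values in $[0,1]$.*

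**Theorem 3 (Minimax risk).** *Fix $1\le r\le d$ and let $r\le L\le N\le n$. For $M<L$, put*
$$
\rho=(M/L)^r,\qquad \alpha=\frac{\arcsin\rho}{\pi}.
$$

*(a) Whenever $M<L$,*
$$
R\ge\frac1{50}\max\left\{\Big(\frac LN\Big)^{\alpha},\ \Big(\frac{1-\rho}{1+\rho}\Big)^{M}\right\}-\frac{L}{2\sqrt n}.
$$

*The remaining statements hold along any sequence with $N^2/n\to0$.*

*(b) For $M<L$, we have $R\to0$ if and only if $\rho\min\{M,\log(N/L)\}\to\infty$.*

*(c) If the condition in (b) holds and $\log(N/L)=o(M)$, then*
$$
R=(L/N)^{\alpha(1+o(1))}.
$$

*(d) For $M\ge L$, we have $R\asymp\sqrt{L/N}$.*

*The design and estimator of Section 3.2 attain the upper bounds in (b) and (c). The difference in means at size $L$ attains the one in (d) when $N\ge2L$.*

The identity in Theorem 1 is exact in every finite population. All preferences and responses enter through $h_z$, and group size enters only through a known kernel. Consequently, even an experiment at a single value of $\lambda$ restricts the effect at every larger value.

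**Corollary 1 (Bounds at an untested size).** *Let $\lambda'>\lambda$ and $k=(\lambda'/\lambda)^r$. Let $\Psi(x)=F_T(kF_T^{-1}(x))$, where $F_T$ is the distribution function of $T$. Under Assumption 1,*
$$
1-\Psi\big(1-\bar\mu(z;\lambda)\big)\le\bar\mu(z;\lambda')\le\Psi\big(\bar\mu(z;\lambda)\big).
$$
*For $r=d$ this reads*
$$
\bar\mu(z;\lambda)^k\le\bar\mu(z;\lambda')\le1-\big(1-\bar\mu(z;\lambda)\big)^k.
$$
*When $r$ divides $d$, both bounds are attained in the limit of Theorem 2.*

For $d=1$, the upper bound is the formula of Lorge and Solomon (1955) for a group that succeeds whenever one member does. The lower bound is its weakest-link counterpart. These two simple models therefore bracket every model of span one. For example, if the treated and control means are $0.7$ and $0.2$, doubling $\lambda$ leaves an effect of at least $0.49-0.36=0.13$.

Several sizes can be combined. If $k_\lambda$ is the density of $T/\lambda^r$, Theorem 1 gives
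$$
\Big|\bar\tau(\lambda')-\sum_jw_j\bar\tau(\lambda_j)\Big|\le\int_0^\infty\Big|k_{\lambda'}(t)-\sum_jw_jk_{\lambda_j}(t)\Big|\,dt.
$$
Any confidence interval for the weighted sum, widened by this integral, covers $\bar\tau(\lambda')$. The program (2) is very large, and this one-dimensional bound is its practical counterpart.

Theorem 3 settles the choice between many small groups and a few large ones in terms of minimax rates. Groups of the target size are rate optimal when they are feasible. If sizes are held to a fixed fraction of the target, the extra groups cannot compensate, and the exponent falls as shown in Table 1.

| Largest size relative to target, $M/L$ | 1 | 0.9 | 0.5 | 0.25 |
|---|---|---|---|---|
| $r=1$, any span | 0.500 | 0.356 | 0.167 | 0.080 |
| $r=2$, any span | 0.500 | 0.301 | 0.080 | 0.020 |

*Table 1: Exponent of $L/N$ in the minimax risk.*

Part (b) contains two separate limits. The budget confines extrapolation to $L=o\big(M\{\log(N/L)\}^{1/r}\big)$. The fact that only $M$ distinct sizes are available confines it to $L=o(M^{1+1/r})$, however large the budget.

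### 4.1 Sketch of the argument

*Step 1: circles and hypergraphs.* A circle is selected exactly when its members are present and none of its minimal displacing sets is. The second event says that a random vertex set contains no edge of a hypergraph whose edges have size at most $r$.

*Step 2: complete monotonicity.* For every such hypergraph, the probability of this event is a Laplace transform in $\lambda^r$. The circle probabilities sum to one, and this forces the corresponding measures to sum to an explicit density. Theorem 1 follows.

*Step 3: continuation.* The representation bounds the mean outcome for complex $\lambda$ with $|\arg\lambda|<\pi/(2r)$. The three-lines theorem carries information from sizes below $M$ to complex points near $L$, with the arcsine exponent.

*Step 4: return to fixed sizes.* A few groupmates determine the outcome, so the remaining ones smooth the distribution of group size. Fourier inversion then recovers the mean at size exactly $L$, with an exponentially small remainder.

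*Step 5: least favorable populations.* Groups that follow their best $r$-person coalition can realize any function $h$. Two explicit choices give the lower bounds.

## 5 Conclusion

Under limited attention, the effects at different group sizes are kernel averages of the same function. An experiment therefore carries a quantifiable amount of information about sizes it did not test. How quickly that information decays depends on whether people gain influence individually or in coalitions.

Some questions remain. Theorem 3 holds $d$ fixed and identifies the exponent of the risk, but not its lower-order factors. When $\log(N/L)$ is comparable to $M$, it gives the condition for consistency but not the exact exponent. Finally, the least favorable populations contain rare, highly influential people or coalitions. Smoothness of $h_z$ near zero would limit their role and could favor smaller groups.

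## A Appendix

We suppress $z$ when only one arm is involved. We write $a=d/r$, and $\Pi_\lambda$ denotes a Poisson variable with mean $\lambda$.

### A.1 The representation

A function on $(0,\infty)$ is *completely monotone* (CM) if $(-1)^kf^{(k)}\ge0$ for all $k\ge0$. We use three facts from Feller (1971, Section XIII.4).

- A function is CM if and only if it is the Laplace transform of a measure on $[0,\infty)$, and that measure is unique.
- Sums and products of CM functions are CM.
- If $f$ is CM and $r\ge1$, then $u\mapsto f(u^{1/r})$ is CM.

In particular, with $s=u^{1/r}$, the functions
$$
e^{-s},\qquad \frac1s,\qquad \frac{1-e^{-s}}s=\int_0^1e^{-sx}dx\tag{3}
$$
are CM in $u$.

**Lemma 1 (Complete monotonicity for hypergraphs).** *Let $\mathcal H$ be a family of subsets of a finite set $\mathcal V$, each with at most $r$ elements. Let $\mathcal B$ contain each element of $\mathcal V$ independently with probability $1-e^{-s}$. Let $Q_{\mathcal H}(s)$ be the probability that $\mathcal B$ contains no member of $\mathcal H$. Then $Q_{\mathcal H}$ is CM as a function of $u=s^r$.*

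*Proof.* We use induction on $|\mathcal V|$. If $\mathcal V$ is empty, or if $\emptyset\in\mathcal H$, the function is a nonnegative constant.

Otherwise, call $v$ pivotal if $\mathcal B\cup\{v\}$ contains a member of $\mathcal H$ and $\mathcal B\setminus\{v\}$ does not. The probability $Q_{\mathcal H}$ is affine in the inclusion probability of each element. Differentiating gives the Margulis–Russo formula
$$
-Q_{\mathcal H}'(s)=e^{-s}\sum_{v}\Pr(v\text{ is pivotal}).
$$
Order $\mathcal H$ arbitrarily. Split the event that $v$ is pivotal according to the first member $\mathcal J$ contained in $\mathcal B\cup\{v\}$. Necessarily $v\in\mathcal J$. The part indexed by $\mathcal J$ occurs exactly when $\mathcal J\setminus\{v\}\subseteq\mathcal B$ and $\mathcal B\setminus\mathcal J$ contains no member of
$$
\mathcal H_{v,\mathcal J}=\{\mathcal J'\setminus\mathcal J:\ \mathcal J'\in\mathcal H,\text{ and either }v\notin\mathcal J'\text{ or }\mathcal J'\text{ precedes }\mathcal J\}.
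$$
These two conditions are independent. Since $ds/du=s^{1-r}/r$, we obtain
$$
-\frac{dQ_{\mathcal H}}{du}=\frac1r\sum_{\mathcal J\in\mathcal H}\sum_{v\in\mathcal J}e^{-s}\Big(\frac{1-e^{-s}}s\Big)^{|\mathcal J|-1}\Big(\frac1s\Big)^{r-|\mathcal J|}Q_{\mathcal H_{v,\mathcal J}}(s).
$$
The family $\mathcal H_{v,\mathcal J}$ lives on the smaller set $\mathcal V\setminus\mathcal J$, and its members have at most $r$ elements. By (3) and the induction hypothesis, the right side is CM in $u$. Since $Q_{\mathcal H}\ge0$, the function $Q_{\mathcal H}$ is CM too. ∎

*Proof of the identity in Theorem 1.* Put $s=\lambda/(n-1)$ and fix a unit and a filter. For a circle $\mathcal S$, let $\mathcal H_{\mathcal S}$ be the family of its minimal displacing sets. Then $C(\mathcal B)=\mathcal S$ exactly when $\mathcal S\subseteq\mathcal B$ and $\mathcal B\setminus\mathcal S$ contains no member of $\mathcal H_{\mathcal S}$. Therefore
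$$
s^{-d}\Pr(C(\mathcal B)=\mathcal S)=\Big(\frac{1-e^{-s}}s\Big)^{|\mathcal S|}\Big(\frac1s\Big)^{d-|\mathcal S|}Q_{\mathcal H_{\mathcal S}}(s).
$$
By Lemma 1 this is CM in $s^r$, and hence in $u=\lambda^r$.

Both $\bar\mu$ and $1-\bar\mu$ are nonnegative combinations of circle probabilities. So $u^{-a}\bar\mu$ and $u^{-a}(1-\bar\mu)$ are the Laplace transforms of measures $\nu_1$ and $\nu_0$. The two functions sum to $u^{-a}$, and uniqueness gives
$$
(\nu_0+\nu_1)(dt)=\frac{t^{a-1}}{\Gamma(a)}\,dt.
$$
The density $h=d\nu_1/d(\nu_0+\nu_1)$ takes values in $[0,1]$, and
$$
\bar\mu(\lambda)=\frac{u^a}{\Gamma(a)}\int_0^\infty h(t)\,t^{a-1}e^{-ut}dt=\mathrm E[h(T/u)].\tag{4}
$$
Uniqueness of $h$ follows from uniqueness of $\nu_1$. ∎

### A.2 Fixed sizes and the converse

Let $\mu^\circ(m)$ be the mean outcome of a random unit whose groupmates are the distinct units among $m-1$ uniform draws, with replacement, from the other $n-1$. By Poisson splitting,
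$$
\bar\mu(\lambda)=\mathrm E[\mu^\circ(\Pi_\lambda+1)].\tag{5}
$$

**Lemma 2 (Changing the number of draws).** *For $m\le n$, we have $|\mu(m)-\mu^\circ(m)|\le m^2/(2n)$. For $0\le k'<k$,*
$$
|\mu^\circ(k+1)-\mu^\circ(k'+1)|\le d(k-k')/k.
$$

*Proof.* The $m-1$ draws contain a repetition with probability at most $\binom{m-1}2/(n-1)\le m^2/(2n)$. Given no repetition, they form a uniform subset. This proves the first claim.

For the second, fix a filter, take $k$ draws, and mark one draw for each member of the circle. Delete $k-k'$ of the draws at random. By (1), the circle is unchanged unless a marked draw is deleted, which has probability at most $d(k-k')/k$. ∎

Since $\mathrm E|\Pi_k-k|\le\sqrt k$, Lemma 2 and (5) give the inequality in Theorem 1.

We next construct the populations used for the converse and for the lower bounds. Fix an integer $k\ge1$ and a measurable $h$ with values in $[0,1]$. Attach to every $r$-subset $\mathcal J$ of $\mathcal U$ standard exponential scores $\xi_{\mathcal J,1},\ldots,\xi_{\mathcal J,k}$ and a uniform variable $W_{\mathcal J}$, all independent. In a group with at least $r$ members, let $\mathcal J_l$ be the $r$-subset with the smallest $l$th score. Give every member the outcome
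$$
\mathbf 1\Big\{W_{\mathcal J_1}\le h\Big(\sum_{l=1}^k\xi_{\mathcal J_l,l}\Big)\Big\}.
$$
In smaller groups, set all outcomes to zero.

**Lemma 3 (Coalition populations).** *Almost surely, these potential outcomes satisfy Assumption 1 with span $kr$ and order $r$. The common outcome of a group of size $m\ge r$ is Bernoulli with mean*
$$
\pi_m=\mathrm E\Big[h\Big(T_k\Big/\binom mr\Big)\Big],
$$
*where $T_k$ is gamma with shape $k$ and scale $1$. Moreover, $\mathrm E|\mu(m)-\pi_m|\le m/(2\sqrt n)$.*

*Proof.* For unit $i$, take $C(\mathcal B)=\bigcup_l\mathcal J_l\setminus\{i\}$ when $|\mathcal B|+1\ge r$, and $C(\mathcal B)=\mathcal B$ otherwise. Removing units outside the winning subsets does not change the winners. So (1) holds, and the outcome is a function of the circle.

If $|\mathcal S|+1<r$, any single newcomer displaces $\mathcal S$. Otherwise, displacement requires a new winner that is not contained in $\mathcal S\cup\{i\}$. The at most $r$ newcomers in that winner displace $\mathcal S$ by themselves. Hence the filter has order $r$.

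The $k$ winning scores are independent exponentials with rate $\binom mr$, which gives $\pi_m$. Finally, $\mu(m)$ is the average of the outcomes of all $m$-subsets. Disjoint subsets have independent outcomes, and the proportion of overlapping pairs is at most $m^2/n$. Thus $\operatorname{Var}\mu(m)\le m^2/(4n)$. ∎

*Proof of Theorem 2.* Suppose that the limit $F$ exists, and let $h^{(q)}$ be the function given by Theorem 1. Along a subsequence, $t\mapsto h^{(q)}(t/q^r)$ converges weak-* in $L^\infty$ to some $h$ with values in $[0,1]$. The density of $T/x^r$ is continuous in $x$ in the $L^1$ norm. Both parts of Theorem 1 then give $F(x)=\mathrm E[h(T/x^r)]$.

Conversely, apply Lemma 3 with $k=d/r$ and the function $t\mapsto h(q^rt/r!)$. Since $r!\binom{\lceil xq\rceil}r/q^r\to x^r$, we get $\mu(\lceil xq\rceil)\to F(x)$ in probability for each $x$. A diagonal argument selects realizations that converge at every rational $x$. Lemma 2 and the continuity of $F$ extend the convergence to all $x$. ∎

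*Proof of Corollary 1.* The ratio $k_{\lambda'}(t)/k_\lambda(t)$ decreases in $t$. By the Neyman–Pearson lemma, among functions $0\le h\le1$ with a given value of $\int hk_\lambda$, the integral $\int hk_{\lambda'}$ is largest for some $h=\mathbf 1\{t\le t_0\}$. This gives the upper bound. Applying it to $1-h$ gives the lower bound. Theorem 2 realizes both extremal functions. ∎

### A.3 The upper bound

For $M<L$, define the modulus
$$
\omega(\delta)=\max\Big\{f(L):\ f\in\mathcal F,\ \max_{m\le M}|f(m)|\le\delta\Big\}.
$$

**Lemma 4 (Risk of the estimator).** *Let $N\ge2L$, $n\ge N^2$ and $\delta=G^{-1/2}$. The root mean squared error of $\hat\tau_w$ is at most $b(w)+\delta\|w\|_1$. For $M<L$, the minimum of this bound over $w$ is $\omega(\delta)$.*

*Proof.* We have $\tau=(f_1-f_0)/2$ with $f_0,f_1\in\mathcal F$, so the bias is at most $b(w)$.

Each of the $2G$ terms of $\hat\tau_w$ is bounded by $\|w\|_1/(2G)$. Given their sizes, any two groups are independent uniform subsets conditioned to be disjoint. Their joint law is therefore within $L^2/n$, in total variation, of the product of their marginals. Since $n\ge4G^2L^2$,
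$$
\operatorname{Var}\hat\tau_w\le\|w\|_1^2\Big(\frac1{2G}+\frac{2L^2}n\Big)\le\delta^2\|w\|_1^2.
$$

There are finitely many filters, so $\mathcal F$ is a polytope. It is symmetric about zero because $y$ can be replaced by $1-y$. Linear programming duality gives
$$
\omega(\delta)=\min_w\max_{f\in\mathcal F}\Big\{f(L)-\sum_mw_mf(m)+\delta\|w\|_1\Big\}=\min_w\{b(w)+\delta\|w\|_1\}.\qquad∎
$$

Write $f^\circ=2\mu^\circ-1$ and $\ell=L-1$, and define
$$
\chi(\theta)=\mathrm E\big[f^\circ(\Pi_\ell+1)\,e^{\mathrm i\theta\Pi_\ell}\big].
$$

**Lemma 5 (Fourier decay).** *For all real $\theta$,*
$$
|\chi(\theta)|\le|\cos(\theta/2)|^{\ell/2}+(1-2^{-d})^{\lfloor\ell/(2d)\rfloor}+(2/e)^\ell.
$$

*Proof.* By convexity it suffices to treat one unit and one function $y\circ C$. Generate $\Pi_{2\ell}$ draws and keep each according to an independent fair coin. The number kept has the law of $\Pi_\ell$. Let $\mathcal B$ be the set of units named by the kept draws.

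Condition on the draws and reveal the coins in rounds. In each round, let $\mathcal B'$ be the set of units named by draws not yet known to be discarded. For each member of $C(\mathcal B')$, pick one such draw naming it and reveal its coin. Stop if all the picked draws are kept. At that point $C(\mathcal B')\subseteq\mathcal B\subseteq\mathcal B'$, so $C(\mathcal B)=C(\mathcal B')$ whatever the remaining coins show.

Each round reveals at most $d$ coins and stops with conditional probability at least $2^{-d}$. Also, $\Pr(\Pi_{2\ell}<\ell)\le(2/e)^\ell$ by Chernoff's bound. So, outside an event whose probability is bounded by the last two terms in the statement, we stop with at least $\ell/2$ coins unrevealed. These coins remain independent and fair, and they do not affect the outcome. Each multiplies the conditional expectation by $(1+e^{\mathrm i\theta})/2$, which has modulus $|\cos(\theta/2)|$. ∎

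**Lemma 6 (The modulus).** *For each $\eta\in(0,1)$ there are $K,c>0$, depending only on $d$, $r$ and $\eta$, such that for all $M<L\le n$ and $\delta\ge L^2/n$,*
$$
\omega(\delta)\le K\big(\delta+e^{-cM}\big)^{2\alpha(1-\eta)}.
$$

*Proof.* Let $\varepsilon>0$ be a small constant, chosen below in terms of $r$ and $\eta$. Put $\delta_1=2\delta+e^{-\varepsilon^2M/2}$. We will take $c\le\varepsilon^2/2$. Since $\omega\le1$, we may enlarge $K$ and assume that $M\ge1/\varepsilon$ and $\delta_1<1$.

Take $f\in\mathcal F$ with $|f(m)|\le\delta$ for $m\le M$. By Lemma 2, $|f(m)-f^\circ(m)|\le\delta$ for $m\le L$.

*Bounds on the Poisson average.* The function
$$
F(\lambda)=e^{-\lambda}\sum_{k\ge0}f^\circ(k+1)\frac{\lambda^k}{k!}
$$
is entire and equals $2\bar\mu(\lambda)-1$ for $\lambda>0$. By analytic continuation, the integral formula (4) holds on the sector $|\arg\lambda|<\pi/(2r)$. Since $|2h-1|\le1$, on this sector
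$$
|F(\lambda)|\le\big(|\lambda^r|/\operatorname{Re}\lambda^r\big)^a.\tag{6}
$$
Let $\Lambda=(1-\varepsilon)M$. For real $0<\lambda\le\Lambda$, Chernoff's bound gives
$$
|F(\lambda)|\le2\delta+\Pr(\Pi_\lambda\ge M)\le\delta_1.\tag{7}
$$

*Continuation.* The map $\zeta=(\Lambda/\lambda)^r$ takes the sector onto the right half-plane. Put $x_0=\varepsilon\rho$ and $H(\zeta)=(x_0/\zeta)^aF(\lambda)$. By (6), $|H|\le1$ on $\operatorname{Re}\zeta\ge x_0$. By (7), $|H|\le\delta_1$ on $[1,\infty)$.

Substitute $\zeta=x_0+(1-x_0)\sin v$. The strip $0\le\operatorname{Re}v\le\pi/2$ maps onto $\operatorname{Re}\zeta\ge x_0$, and its right edge maps onto $[1,\infty)$. Hadamard's three-lines theorem gives
$$
|H(\zeta)|\le\delta_1^{(2/\pi)\operatorname{Re}v}.
$$

Now take $\lambda=\ell e^{\mathrm i\theta}$ with $|\theta|\le\varepsilon$. Then
$$
\zeta=\rho\,\{(1-\varepsilon)L/\ell\}^re^{-\mathrm ir\theta},\qquad 1-\varepsilon\le(1-\varepsilon)L/\ell\le1.
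$$
Hence $|\zeta|\le\rho$ and $\sin v=\rho\sigma$, where $|\sigma-1|=O(\varepsilon)$ with a constant depending only on $r$. The ratio $\operatorname{Re}\arcsin(\rho\sigma)/\arcsin\rho$ extends continuously to the compact set $\{0\le\rho\le1,\ |\sigma-1|\le1/2\}$, and it equals $1$ at $\sigma=1$. We may therefore choose $\varepsilon$ so that $\operatorname{Re}v\ge(1-\eta)\arcsin\rho$ for every $\rho$. This gives
$$
|F(\ell e^{\mathrm i\theta})|\le\varepsilon^{-a}\delta_1^{2\alpha(1-\eta)}\qquad(|\theta|\le\varepsilon).\tag{8}
$$

*Inversion.* We have $\chi(\theta)=\exp\{\ell(e^{\mathrm i\theta}-1)\}F(\ell e^{\mathrm i\theta})$ and
$$
\Pr(\Pi_\ell=\ell)\,f^\circ(L)=\frac1{2\pi}\int_{-\pi}^{\pi}\chi(\theta)e^{-\mathrm i\ell\theta}d\theta.
$$
Stirling's bound gives $\Pr(\Pi_\ell=\ell)\ge1/(3\sqrt\ell)$. Since $1-\cos\theta\ge2\theta^2/\pi^2$ on $[-\pi,\pi]$,
$$
\frac1{2\pi}\int_{-\pi}^\pi e^{-\ell(1-\cos\theta)}d\theta\le\sqrt{\frac\pi{8\ell}}.
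$$
So the arc $|\theta|\le\varepsilon$ contributes to $|f^\circ(L)|$ at most twice the right side of (8). By Lemma 5 and $\ell\ge M$, the rest of the circle contributes at most $K'e^{-cM}$ for suitable $K'$ and $c$. Altogether,
$$
|f(L)|\le\delta+2\varepsilon^{-a}\delta_1^{2\alpha(1-\eta)}+K'e^{-cM}.
$$
The claim follows because $2\alpha(1-\eta)\le1$. ∎

### A.4 The lower bound

Let $u_m=\binom mr$ and $V=\binom Lr$. For $m\le L$ we have $u_m/V\le(m/L)^r$.

**Lemma 7 (Two populations that are hard to distinguish).** *Let $\beta$ be analytic on $\operatorname{Re}u>0$, real on the positive axis, and bounded by $1$ in modulus. Suppose that $\beta(u_m)^2\le4L/N$ for $r\le m\le M$. Then*
$$
R\ge\frac{|\beta(V)|}{50}-\frac L{2\sqrt n}.
$$

*Proof.* The function $\hat g(u)=2V\beta(u)/(u+V)^2$ is analytic in the right half-plane and decays quadratically there. It is therefore the Laplace transform of the real function
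$$
g(t)=\frac1{2\pi}\int_{\mathbb R}\hat g(x+\mathrm iy)\,e^{(x+\mathrm iy)t}dy,
$$
which does not depend on $x>0$. Letting $x\downarrow0$ gives $|g|\le\frac1{2\pi}\int2V(V^2+y^2)^{-1}dy=1$.

Set all control outcomes to zero. Generate the treated outcomes as in Lemma 3, with $k=1$ and $h=\frac12\pm g/16$. This defines two priors on populations that satisfy Assumption 1. A treated group of size $m\ge r$ has success probability $\frac12\pm\epsilon_m$, where
$$
\epsilon_m=\frac{u_m\hat g(u_m)}{16}=\frac{Vu_m}{8(V+u_m)^2}\,\beta(u_m).
$$
Since $Vu/(V+u)^2\le\min\{u/V,1/4\}$, we have $\epsilon_m^2\le m\beta(u_m)^2/(256L)$. The Kullback–Leibler divergence between the two Bernoulli laws is at most $16\epsilon_m^2$. For $m\le M$, this is at most $m/(4N)$.

The outcome of a group depends only on variables attached to its own subsets, and the groups are disjoint. In any design, including an adaptive one, each new treated group therefore yields a single Bernoulli variable with the stated conditional law. Control groups and groups with fewer than $r$ members carry no information. By the chain rule, the divergence between the two laws of the data is at most $1/4$. By Pinsker's inequality, their total variation distance is at most $8^{-1/2}$.

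For any estimator it follows that
$$
\sum_{\pm}\mathrm E_\pm\big|\hat\tau-(\tfrac12\pm\epsilon_L)\big|\ge2|\epsilon_L|\,(1-8^{-1/2}).
$$
Since $\epsilon_L=\beta(V)/32$, one of the two terms is at least $|\beta(V)|/50$. By Lemma 3, replacing $\frac12\pm\epsilon_L$ with the realized $\tau(L)$ changes that term by at most $L/(2\sqrt n)$. The worst-case risk is at least the average risk under either prior. ∎

### A.5 Proof of Theorem 3

*Part (a).* Let $\kappa=\pi^{-1}\log(N/L)$ and
$$
\beta_1(u)=\frac{\cosh\{\kappa\arccos(\rho V/u)\}}{\cosh(\kappa\pi/2)}.
$$
The cosine maps the strip $|\operatorname{Re}v|<\pi/2$ onto the right half-plane, identifying only $v$ with $-v$. Because $\cosh(\kappa v)$ is even, $\beta_1$ is analytic on $\operatorname{Re}u>0$. Because $|\cosh(\kappa v)|\le\cosh(\kappa\operatorname{Re}v)$, it is bounded by $1$.

For $0<u\le\rho V$ the arccosine is purely imaginary, so
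$$
|\beta_1(u)|\le\frac1{\cosh(\kappa\pi/2)}\le2\sqrt{L/N}.
$$
This range contains $u_m$ for all $r\le m\le M$. At the target,
$$
\beta_1(V)\ge e^{-\kappa(\pi/2-\arccos\rho)}=(L/N)^\alpha.
$$

Next, let
$$
\beta_2(u)=\prod_{m=r}^M\frac{u-u_m}{u+u_m}.
$$
This function is bounded by $1$ on the right half-plane and vanishes at $u_r,\ldots,u_M$. It satisfies $\beta_2(V)\ge\{(1-\rho)/(1+\rho)\}^M$. Applying Lemma 7 to $\beta_1$ and to $\beta_2$ proves (a).

*Part (b).* Note that $L/\sqrt n=o(L/N)$. Suppose that the condition fails. Then along a subsequence either $\rho\log(N/L)$ or $\rho M$ is bounded. In the first case $(L/N)^\alpha$ stays away from zero, since $\alpha\le\rho/2$. In the second case $\rho$ stays away from $1$, since also $\rho\le M/(M+1)$. Hence $\{(1-\rho)/(1+\rho)\}^M$ stays away from zero. In both cases (a) shows that $R\not\to0$.

Now suppose that the condition holds. Then $N/L\to\infty$, and $\delta=G^{-1/2}\asymp\sqrt{L/N}$ eventually exceeds $L^2/n$. Lemmas 4 and 6 with $\eta=1/2$ give
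$$
R\le K\big(\delta^\alpha+e^{-c\alpha M}\big).
$$
This tends to zero because $\alpha\ge\rho/\pi$.

*Part (c).* Fix $\eta\in(0,1)$. Since $\log(N/L)=o(M)$, eventually $e^{-cM}\le\delta$. Part (a) and Lemmas 4 and 6 give
$$
\Big(\frac1{50}-o(1)\Big)\Big(\frac LN\Big)^\alpha\le R\le K_\eta\Big(\frac LN\Big)^{\alpha(1-\eta)}.
$$
Take logarithms and divide by $\alpha\log(N/L)$, which tends to infinity. Letting $\eta\downarrow0$ proves (c).

*Part (d).* For the lower bound, apply Lemma 7 with the constant function $\beta=\sqrt{L/N}$. For the upper bound when $N\ge2L$, apply Lemma 4 with $w$ a unit mass at $L$, so that $b(w)=0$. When $N<2L$, use $R\le1$. ∎
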